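# Distributed Policy Gradient with Dimension-Free Communication in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider collaborative multi-agent reinforcement learning in which $n$ networked agents observe the same trajectories, hold private rewards, and seek a parameter $\theta\in\mathbb R^d$ with $\mathbb E\|\nabla J(\theta)\|^2\le\epsilon$. The method of Zhao, Lei, Li and Chen uses $O(\epsilon^{-3/2})$ trajectories and $O(1/\epsilon)$ iterations, and sends $d$-dimensional vectors in every iteration. We keep both orders under the same assumptions and replace each message by one integer of at most $2\log_2 n+9$ bits on average. Neither the trajectory count nor the bit count depends on $d$. The agents learn a common model of the team return from one random projection of the gradient per iteration, and they ascend a variance-reduced gradient of this model. No structure is imposed on the rewards. A lower bound shows that the total of $O(n\epsilon^{-1}\log n)$ bits is optimal up to the factor $\log n$.

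## I. Introduction

Reinforcement learning improves a policy using trajectories collected from an unknown environment. In multi-agent reinforcement learning (MARL), several agents act on one environment. We study the collaborative case without a central controller: each agent sees only its own reward, communicates only with its neighbors, and aims to maximize the average return of the team.

Policy gradient methods treat this task as the maximization of a smooth, non-concave function $J(\theta)$. We call a random parameter *$\epsilon$-stationary* if $\mathbb E\|\nabla J(\theta)\|^2\le\epsilon$. Zhao et al. [1] combine variance reduction with gradient tracking, assuming a smooth policy class whose importance weights have bounded variance. They report $O(\epsilon^{-3/2})$ trajectories per agent and $O(1/\epsilon)$ messages per link. Each message contains two vectors in $\mathbb R^d$, so a link carries $O(d/\epsilon)$ real numbers. The agents could instead share the return of every trajectory. This avoids the factor $d$, but raises the traffic to $O(\epsilon^{-3/2})$ numbers.

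We show that $O(\epsilon^{-1}\log n)$ bits per link suffice. The gradients at all parameters are linear functionals of a single unknown function, the team return. A message about one gradient therefore remains useful at later iterates.

### A. Related Work

*1) Multi-agent reinforcement learning:* Momentum-based gradient tracking reduces the sample complexity to $O(n^{-1}\epsilon^{-3/2})$ per agent [2], [3], and lazy aggregation saves some transmissions [4]. These methods send full vectors. Zhang et al. [5] fit a parametric model of the average reward by consensus, and Lin et al. [6] transmit two scalars per iteration of an actor-critic method. Both analyses are asymptotic and use fixed critic features. Chen et al. [7] obtain finite-time bounds by sharing a noisy version of each reward. Our return model has no fixed features and causes no approximation error.

*2) Policy gradient:* Variance reduction with importance weights [8] achieves $O(\epsilon^{-3/2})$ trajectories [9], also when the variance of the weights is unbounded [10]. When this variance is bounded, reusing all past trajectories gives $\tilde O(d/\epsilon)$ [11]. Our estimator modifies the recursive momentum of [12], which was applied to policy gradient in [13]. We control the weights between consecutive iterates by taking short steps, as in [14]. The use of score functions as features goes back to compatible function approximation [15].

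*3) Distributed stochastic optimization:* For generic objectives and compressors, the savings per message are offset in the worst case by extra rounds [16]. Shared random projections give scalar messages [17], [18]. The closest result is CORE [17], which replaces $d$ by an effective dimension defined through the spectrum of the Hessian. Our assumptions do not bound that quantity. For example, they allow a two-action policy with $J(\theta)=\pi_\theta(1)=\frac12+\frac14e^{-\|\theta\|^2}$, whose Hessian at the origin is $-\frac12I_d$.

Learning a gradient from sketches is the idea of SEGA [19], and transmitting differences from a shared prediction is that of DIANA [20]. Their predictions are vectors in $\mathbb R^d$. We predict the return function instead, and analyze it by the potential argument for Widrow–Hoff regression [21].

### B. Contribution

We propose a distributed policy gradient algorithm with one-integer messages and bound its stationary gap and message length (Theorem 1). It has two new components. The first is a return model whose cumulative gradient error has a dimension-free bound. The second is a momentum estimator stratified by the size of the importance weight, which tracks this model using only a second moment of the weights.

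We also prove that $\Omega(n/\epsilon)$ bits are necessary on every graph (Theorem 2). For protocols whose output is not appreciably worse than the initial policy, our linear dependence on the weight variance $W$ is necessary as well, for $W$ up to $\epsilon^{-1/2}/\ln(1/\epsilon)$.

The table treats the horizon, the smoothness constants and $W$ as fixed, as in [1]. The two sharing rows are the baselines obtained by aggregating every return and running a single-agent method.

| Method | Trajectories | Traffic per link |
|---|---|---|
| Zhao et al. [1] | $O(\epsilon^{-3/2})$ per agent | $O(d/\epsilon)$ numbers |
| MDPGT [2] | $O(\epsilon^{-3/2})$ in total | $O(dn^{-1}\epsilon^{-3/2})$ numbers |
| Sharing returns, with [9] or [10] | $O(\epsilon^{-3/2})$ in total | $O(\epsilon^{-3/2})$ numbers |
| Sharing returns, with [11] | $\tilde O(d/\epsilon)$ in total | $\tilde O(d/\epsilon)$ numbers |
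| **Corollary 1** | $O(\epsilon^{-3/2})$ in total | $O(\epsilon^{-1}\log n)$ **bits** |

### C. Notation and Organization

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We write $\mathrm{rd}$ for rounding to a nearest integer by a fixed rule, and $\mathrm{clip}$ for projection onto $[-1,1]$. Integrals are over trajectories.

Section II states the problem, Section III gives the algorithm, Section IV contains the theory, and Section V concludes. The remaining proofs are in the appendices.

## II. Problem Formulation

### A. Multi-agent MDP

We use the model of [1], a tuple $(\mathcal S,\{\mathcal A_i\}_{i=1}^n,P,\{R_i\}_{i=1}^n,\gamma)$ with $n\ge2$ and horizon $H$. All agents observe the state $s$ and the joint action $a$. Only agent $i$ observes $R_i(s,a)$, and the transition kernel $P$ is unknown. The return of agent $i$ on a trajectory $\tau$ is $R_i(\tau)=\sum_{h<H}\gamma^hR_i(s^h,a^h)$.

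Rewards are bounded, as is implicit in [1, Lemma 1]. We scale them so that $|R_i(\tau)|\le1$.

### B. Multi-agent Policy Gradient

All agents know the class of joint policies $\pi_\theta$, $\theta\in\mathbb R^d$, and an initial parameter $\theta_0$. Let $p_\theta$ be the trajectory density and $\psi_\theta(\tau)=\sum_{h<H}\nabla\log\pi_\theta(a^h|s^h)$ its score. The score and all ratios $p_\theta/p_{\theta'}$ can be computed without knowing $P$.

The agents are the nodes of a graph $\mathcal G=(\mathcal V,\mathcal E)$. For a nonempty set $S\subseteq\mathcal V$, put $R_S=|S|^{-1}\sum_{i\in S}R_i$. The objective is the average return,
$$J(\theta)=\int R_{\mathcal V}\,p_\theta,\qquad \nabla J(\theta)=\int R_{\mathcal V}\,\psi_\theta\,p_\theta,\qquad J^*=\sup_\theta J(\theta).$$

Communication is measured in bits, and local arithmetic is exact. The agents have shared randomness, a requirement that Remark 2 removes.

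## III. Distributed Policy Gradient with a Shared Return Model

All agents hold the same iterate $\theta_t$, so a single batch of $B$ joint trajectories serves the whole network. Write $p_t=p_{\theta_t}$ and $\psi_t=\psi_{\theta_t}$, and define
$$w_t=p_t/p_0,\qquad \omega_t=p_{t-1}/p_t.$$
The constants $L$ and $\bar W$ used below are specified in Section IV-A.

**Gradient estimator.** For $\beta\in(0,1]$ and $j=0,1,\dots$, let
$$\rho_t=\max\{1,w_t/\bar W\},\qquad \chi_{t,j}=\max\{0,1-|\ln\rho_t-j|\},\qquad \beta_j=\min\{1,\beta e^j\}.$$
The functions $\chi_{t,j}$ sum to one over $j$. They divide the trajectories into strata according to their weights.

Given a sequence $r=(r_t)$ of functions of the trajectory, set $g_{t,j}=\chi_{t,j}r_t\psi_t$ and
$$u_{t,j}=(1-\beta_j)u_{t-1,j}+\frac1B\sum_{b=1}^B\big[g_{t,j}-(1-\beta_j)\omega_tg_{t-1,j}\big](\tau_{t,b}),\qquad u_t[r]=\sum_ju_{t,j}.\tag{1}$$
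Terms with time index $-1$ are zero. The vector $u_t[r]$ is linear in $r$ and estimates $m_t[r]=\int r_t\psi_tp_t$.

Strata with large weights forget faster. This matters because the increments of our model are proportional to $w_t$, so a single momentum parameter would bring a third moment of $w_t$ into the analysis.

**Messages.** Fix a rooted spanning tree of $\mathcal G$, and let $S_i$ consist of $i$ and its descendants. For each set $S=S_i$ there is a model $\hat R_{S,t}$ of $R_S$, initially zero. Agent $i$ and its parent both maintain the model for $S_i$. Every agent maintains the model for the root's set $\mathcal V$.

Let $\xi_t$ be a fresh shared vector, uniform on $\{\pm1\}^d$. Viewing $R_i$ as a constant sequence, define
$$v_{i,t}=u_t[R_i],\qquad \hat v_{S,t}=u_t[\hat R_S],$$
$$Z_{S,t}=\sum_{i\in S}\mathrm{rd}\Big(\frac{\langle\xi_t,v_{i,t}\rangle}{\delta}\Big),\qquad \hat Z_{S,t}=\mathrm{rd}\Big(\frac{|S|\langle\xi_t,\hat v_{S,t}\rangle}{\delta}\Big).\tag{2}$$
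Every holder of the model knows $\hat Z_{S,t}$, so the difference $Z_{S,t}-\hat Z_{S,t}$ suffices to convey $Z_{S,t}$. An integer $k$ is sent as a sign followed by the Elias gamma code [22] of $1+|k|$. This code is prefix-free and uses at most $2+2\log_2(1+|k|)$ bits.

**Updates.** With $\Pi$ the projection onto the ball of radius $\sqrt L$ about the origin, set
$$y_{S,t}=\frac{\delta Z_{S,t}}{|S|}-\langle\xi_t,\hat v_{S,t}\rangle,\qquad \hat R_{S,t+1}=\mathrm{clip}\big(\hat R_{S,t}+\eta\,y_{S,t}\,w_t\langle\xi_t,\psi_t\rangle\big),\tag{3}$$
$$\theta_{t+1}=\theta_t+\alpha\,\Pi(\hat v_{\mathcal V,t}).\tag{4}$$
A model is stored as the list $(\theta_k,\xi_k,y_{S,k})_{k<t}$. It is evaluated at a trajectory by replaying (3).

**Algorithm 1** (at each agent $i$). *Input:* $\theta_0,T,B,\alpha,\beta,\eta,\delta$.

For $t=0,\dots,T-1$:

1. Jointly run $\pi_{\theta_t}$ to obtain independent trajectories $\tau_{t,1},\dots,\tau_{t,B}$.
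2. Use (1) to compute $v_{i,t}$, and $\hat v_{S,t}$ for each model held.
3. Decode the children's sums and add the local term of (2) to obtain $Z_{S_i,t}$. Unless $i$ is the root, send $Z_{S_i,t}-\hat Z_{S_i,t}$ to the parent.
4. Pass the root's integer $Z_{\mathcal V,t}-\hat Z_{\mathcal V,t}$ down the tree, and recover $Z_{\mathcal V,t}$.
5. Update the models by (3) and the parameter by (4).

*Output:* $\theta_{\rm out}=\theta_t$ for a shared uniform index $t\in\{0,\dots,T-1\}$.

By induction, all copies of each model and of $\theta_t$ are identical.

## IV. Theoretical Results

### A. Assumptions

**Assumption 1.** For all $s,a$, the function $\log\pi_\theta(a|s)$ is twice continuously differentiable in $\theta$, with $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le F$.

**Assumption 2.** For every $\theta$, $\operatorname{Var}_{\tau\sim p_{\theta_0}}[p_\theta(\tau)/p_{\theta_0}(\tau)]\le W$.

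**Assumption 3.** The graph $\mathcal G$ is undirected and connected.

These correspond to Assumptions 1, 3 and 4 of [1]. There the variance bound is required for every pair of policies, together with a doubly stochastic mixing matrix. We put
$$L=H^2G^2+HF,\qquad \bar W=W+1,\qquad \|f\|_{p_0}^2=\int f^2p_0.$$
Assumption 2 gives $\|w_t\|_{p_0}^2\le\bar W$.

### B. Preliminaries

The substitution $\theta'=\sqrt L\,\theta$ turns a run of Algorithm 1 into a run with $L=1$ and parameters $\alpha L$, $\eta L$ and $\delta/\sqrt L$. We therefore take $L=1$ in Lemmas 1–3 and in the proof of Theorem 1.

**Lemma 1.** Under Assumption 1, $\|\psi_\theta\|\le1$, $\|\nabla J\|\le1$, and $\nabla J$ is $1$-Lipschitz. If $\Delta_t=\|\theta_t-\theta_{t-1}\|\le1/2$, then on every trajectory
$$|\ln\rho_t-\ln\rho_{t-1}|\le\Delta_t,\qquad \|\psi_t-\omega_t\psi_{t-1}\|\le2\Delta_t.$$

The proof is in Appendix A. We also use the following standard moments of a uniform sign vector:
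$$\mathbb E\big[\langle\xi,x\rangle\langle\xi,x'\rangle\big]=\langle x,x'\rangle,\qquad \mathbb E\big[\langle\xi,x\rangle^2\langle\xi,x'\rangle^2\big]\le3\|x\|^2\|x'\|^2.\tag{5}$$

### C. Convergence Results

**Theorem 1.** Let Assumptions 1–3 hold. Run Algorithm 1 with
$$0<\alpha\le\frac1{2L},\qquad \eta=\frac1{12\bar WL},\qquad \frac{5000}{B}\le\beta\le1,\qquad \delta>0.$$
Define
$$\Lambda=\frac{51\bar WL}{T}+\frac{1000\beta L}{B}+3\delta^2,\qquad \Gamma=\frac{2(J^*-J(\theta_0))}{\alpha T}+\Lambda.$$
Then
$$\mathbb E\|\nabla J(\theta_{\rm out})\|^2\le\Gamma,\qquad \mathbb EJ(\theta_{\rm out})\ge J(\theta_0)-\tfrac12\alpha T\Lambda.$$
In each direction, each tree link carries at most $T\big(4+\log_2(n^2\Gamma/\delta^2)\big)$ bits in expectation. The other links are unused.

**Corollary 1.** Let $0<\epsilon\le L$ and $0<\nu\le1$. Choose $\eta$ as above and
$$T=\Big\lceil\frac{612\bar WL}{\nu\epsilon}\Big\rceil,\quad B=\Big\lceil8000\sqrt{\frac L{\nu\epsilon}}\Big\rceil,\quad \beta=\frac{5000}B,\quad \alpha=\frac8{\epsilon T},\quad \delta^2=\frac{\nu\epsilon}{36}.$$
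Then $\theta_{\rm out}$ is $\epsilon$-stationary, $\mathbb EJ(\theta_{\rm out})\ge J(\theta_0)-\nu$, and the expected average message length is at most $9+\log_2(n^2/\nu)$ bits. For constant $\nu$, the network uses
$$O\big(\bar W(L/\epsilon)^{3/2}\big)\text{ trajectories}\qquad\text{and}\qquad O\big(\bar WL\,\epsilon^{-1}\,n\log n\big)\text{ expected bits}.$$

*Proof.* We have $\alpha L\le8/612$ and $\beta\le1$, so Theorem 1 applies. Each term of $\Lambda$ is at most $\nu\epsilon/12$. Since $J^*-J(\theta_0)\le2$, it follows that $\Gamma\le3\epsilon/4$, $\alpha T\Lambda/2\le\nu$ and $\Gamma/\delta^2\le27/\nu$. The algorithm uses $BT$ trajectories and $2(n-1)T$ messages. ∎

**Remark 1.** The savings have a cost. Replaying (3) takes $O(BT^2)$ score evaluations per agent and $O(Td)$ memory. Each iteration takes one sweep up and down the tree, which for a breadth-first tree is at most twice the diameter of $\mathcal G$ in hops. The numbers of iterations and trajectories are linear in $\bar W$, whereas the single-agent method of [10] needs no such constant. Common observation of the trajectories is essential to our method. We have not optimized the numerical constants.

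**Remark 2.** Shared randomness can be replaced by $O(\log(BT))$ additional bits per link and iteration. All vectors $u_t[r]$ lie in the span of at most $2BT$ scores that every agent knows. Let $\xi_t$ have four-wise independent uniform signs as its coordinates in a canonical orthonormal basis of this span, and let the root broadcast their seed. Then (5) holds with $x,x'$ replaced on the right by their projections onto the span. This suffices, because the proofs use the identity in (5) only with one vector in the span or as an upper bound on a second moment. The root also broadcasts the output index.

For the lower bound we allow much stronger protocols. Each agent may know the graph, the dynamics and its entire reward function, and may use unlimited samples and computation. We require only that information about other agents' rewards arrives through messages, and not through timing or through actions used as signals.

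Formally, the output $\hat\theta_i$ of agent $i$ must be a function of $R_i$, the string of bits it receives, and a random variable whose law does not depend on the rewards. Algorithm 1 has this form, with that variable containing the shared randomness and the noise that drives the episodes.

**Theorem 2.** There are absolute constants $c_0,\epsilon_0>0$ with the following property. Fix a connected graph with $n\ge2$ nodes, $W\ge2$ and $0<\epsilon\le\epsilon_0$. For each statement below, there are a finite MDP and a policy class with $H=G=F=1$, satisfying Assumption 2 for every choice of reference policy, for which the statement holds.

1. If a protocol makes every $\hat\theta_i$ $\epsilon$-stationary for all rewards, then for some rewards it exchanges at least $c_0n/\epsilon$ bits in expectation.
2. If it also guarantees $\mathbb EJ(\hat\theta_i)\ge J(\theta_0)-1/100$ for every $i$, then for some rewards the expected number of bits is at least
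$$\frac{c_0n}{\epsilon}\min\Big\{W,\ \frac{\epsilon^{-1/2}}{\ln(1/\epsilon)}\Big\}.$$

The proof is in Appendix C.

**Remark 3.** For fixed $W$, Corollary 1 matches the first bound up to the factor $\log n$. With $\nu=1/100$, it matches the second up to the same factor throughout $2\le W\le\epsilon^{-1/2}/\ln(1/\epsilon)$. The two hard instances have dimensions $O(1/\epsilon)$ and $O(W/\epsilon)$. We make no optimality claim for smaller $d$.

### D. Convergence Analysis

Assume the conditions of Theorem 1. For $1\le N\le T$, define
$$A_N=\sum_{t<N}\mathbb E\|\theta_{t+1}-\theta_t\|^2,\qquad C_N=\frac{50\beta N}{B}+\frac{1+A_N}{20}.$$
The first lemma bounds the error of the estimator (1). It measures the change of $r_t$ in the fixed norm $\|\cdot\|_{p_0}$, although the samples come from $p_t$.

**Lemma 2.** Suppose that $|r_t|\le1$ and that $r_t$ is determined before batch $t$ is drawn. Then
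$$\sum_{t<N}\mathbb E\|u_t[r]-m_t[r]\|^2\le C_N+\frac{\bar W}{20}\sum_{t<N}\mathbb E\|r_{t+1}-r_t\|_{p_0}^2.$$

The proof is in Appendix B-A. The next lemma shows that one projection per iteration is enough to predict the full gradient estimate. Let
$$D_{S,t}=u_t[R_S]-\hat v_{S,t},\qquad Q_{S,N}=\sum_{t<N}\mathbb E\|D_{S,t}\|^2.$$

**Lemma 3.** For every set $S=S_i$,
$$Q_{S,N}\le25\bar W+9C_N+\tfrac32\delta^2N.$$

The proof is in Appendix B-B.

*Proof of Theorem 1.* Let $\bar v_t=\Pi(\hat v_{\mathcal V,t})$. Since $\nabla J(\theta_t)=m_t[R_{\mathcal V}]$ lies in the unit ball, the projection does not increase the error. Lemma 2 for the constant sequence $R_{\mathcal V}$ and Lemma 3 give
$$\sum_{t<N}\mathbb E\|\bar v_t-\nabla J(\theta_t)\|^2\le2Q_{\mathcal V,N}+2C_N\le50\bar W+20C_N+3\delta^2N\le T\Lambda+A_N.\tag{6}$$
Smoothness of $J$ and the identity $2\langle x,x'\rangle=\|x\|^2+\|x'\|^2-\|x-x'\|^2$ yield
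$$\frac2\alpha\big(J(\theta_{t+1})-J(\theta_t)\big)\ge\|\nabla J(\theta_t)\|^2-\|\bar v_t-\nabla J(\theta_t)\|^2+(1-\alpha)\|\bar v_t\|^2.$$
Because $\alpha\le1/2$, the last term is at least $2\|\theta_{t+1}-\theta_t\|^2$. Summing and using (6), we obtain
$$\sum_{t<N}\mathbb E\|\nabla J(\theta_t)\|^2+A_N\le\frac2\alpha\big(\mathbb EJ(\theta_N)-J(\theta_0)\big)+T\Lambda.\tag{7}$$
Taking $N=T$ proves the bound on the stationary gap and shows that $A_T\le T\Gamma$. The left side of (7) is nonnegative for every $N$, which proves the bound on $\mathbb EJ(\theta_{\rm out})$.

It remains to count bits. By Lemma 3, $Q_{S,T}\le(T\Lambda+A_T)/2\le T\Gamma$. By linearity of $u_t$ and (2),
$$|y_{S,t}-\langle\xi_t,D_{S,t}\rangle|\le\frac\delta2,\qquad |Z_{S,t}-\hat Z_{S,t}|\le\frac{n|y_{S,t}|}{\delta}+\frac12.\tag{8}$$
The vector $\xi_t$ is independent of $D_{S,t}$. Hence (5) and the Cauchy–Schwarz inequality give
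$$\frac1T\sum_{t<T}\mathbb E\big[1+|Z_{S,t}-\hat Z_{S,t}|\big]\le\frac{n\sqrt\Gamma}{\delta}+\frac{n+3}2\le\frac{2n\sqrt\Gamma}{\delta},$$
where the last step uses $n\ge2$ and $\Gamma\ge3\delta^2$. By Jensen's inequality, the expected average code length is at most $2+2\log_2(2n\sqrt\Gamma/\delta)$. Apply this with $S=S_i$ to upward messages and with $S=\mathcal V$ to downward messages. ∎

## V. Conclusion

Under the assumptions of [1], distributed policy gradient reaches an $\epsilon$-stationary point with $O(\epsilon^{-3/2})$ trajectories and $O(\epsilon^{-1}\log n)$ bits per link, in any dimension. The total bit count is optimal in the worst case up to the factor $\log n$. Our results are theoretical, and we report no experiments. Natural next questions are whether the factor $\log n$ is needed, whether the trajectory count can be made independent of $W$ at the same bit cost, and whether the return model can be evaluated more cheaply.

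## Appendix A. Auxiliary Results

*Proof of Lemma 1.* With $L=1$, Assumption 1 gives $\|\psi_\theta\|\le HG\le1$ and
$$\|\nabla^2p_\theta\|=p_\theta\|\psi_\theta\psi_\theta^{\mathsf T}+\nabla\psi_\theta\|\le p_\theta.$$
Thus $\ln p_\theta$ is $1$-Lipschitz in $\theta$. This proves the claim about $\rho_t$ and provides the domination needed to differentiate under the integral. The claims about $J$ follow from $|R_{\mathcal V}|\le1$. Finally,
$$\|\psi_t-\omega_t\psi_{t-1}\|=\|\nabla p_{\theta_t}-\nabla p_{\theta_{t-1}}\|/p_t\le\Delta_te^{\Delta_t}\le2\Delta_t.\qquad∎$$

The next two lemmas serve the lower bound. The first is a counting argument in the style of Tsitsiklis and Luo [23].

**Lemma 4.** Let $u$ be uniform on a finite set that indexes returns $R^u$ with $|R^u|\le1$. Give $\lfloor n/2\rfloor$ fixed agents zero reward and the others $nR^u/(2\lceil n/2\rceil)$, so that $J=\frac12\int R^up_\theta$. Suppose that sets $\mathcal O_u\subseteq\mathbb R^d$ satisfy $\Pr_u[\theta\in\mathcal O_u]\le2^{-b}$ for every $\theta$, where $b\ge4$. If every agent's output lies in $\mathcal O_u$ with probability at least $1/4$, then for some $u$ the expected traffic is at least $\lfloor n/2\rfloor(b-4)/8$ bits.

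*Proof.* Fix an agent with zero reward and condition on its reward-independent random variable. Strings of length at most $b-4$ give at most $2^{b-3}$ possible outputs. The probability that any of them lies in $\mathcal O_u$ is at most $1/8$. The agent therefore receives more than $b-4$ bits with probability at least $1/8$. Sum over these agents and choose a value of $u$ that attains at least the average. ∎

Call a function *tame* if its value, gradient and Hessian are bounded in norm by absolute constants.

**Lemma 5.** If $f_1,\dots,f_K$ take values in $[0,1]$ and are tame with a common constant, then $\prod_jf_j(z_j)$ is tame in $(z_1,\dots,z_K)$, uniformly in $K$.

*Proof.* Suppose $\|\nabla^2f_j\|\le C$. Since $f_j\le1$, smoothness gives $\|\nabla f_j\|^2\le2C(1-f_j)$. The squared gradient norm of the product is therefore at most
$$2C\sum_j(1-f_j)\prod_{l\ne j}f_l\le2C,$$
because the sum is the probability that exactly one of $K$ independent events fails. The block-diagonal part of the Hessian has norm at most $C$. The remaining part has squared Frobenius norm at most
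$$4C^2\sum_{i\ne j}(1-f_i)(1-f_j)\prod_{l\ne i,j}f_l\le8C^2,$$
by the same argument with two failures. ∎

## Appendix B. Proofs of Section IV-D

By (4), $\Delta_t\le1/2$, so $w_t\le e^{t/2}$. Only finitely many strata occur, and all expectations below are finite.

### A. Proof of Lemma 2

Let $X_{t,j}=g_{t,j}-(1-\beta_j)\omega_tg_{t-1,j}$ and $m_{t,j}=\int g_{t,j}p_t$. Then $\int X_{t,j}p_t=m_{t,j}-(1-\beta_j)m_{t-1,j}$. Define
$$M_{t,j}=\frac1B\sum_bX_{t,j}(\tau_{t,b})-\int X_{t,j}p_t.$$
By (1), $u_{t,j}-m_{t,j}=(1-\beta_j)(u_{t-1,j}-m_{t-1,j})+M_{t,j}$. Therefore
$$u_t[r]-m_t[r]=\sum_{k\le t}\sum_j(1-\beta_j)^{t-k}M_{k,j}.$$
For fixed $t$, the inner sums are martingale differences in $k$.

On any trajectory, at most three of the vectors $X_{k,j}$ are nonzero, because $\ln\rho_k$ and $\ln\rho_{k-1}$ differ by at most $1/2$. Independence within a batch and the Cauchy–Schwarz inequality give
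$$\mathbb E\|u_t[r]-m_t[r]\|^2\le\frac3B\sum_{k\le t}\sum_j(1-\beta_j)^{2(t-k)}\,\mathbb E\int\|X_{k,j}\|^2p_k.$$
Summing the geometric series in $t$ yields
$$\sum_{t<N}\mathbb E\|u_t[r]-m_t[r]\|^2\le\frac3B\sum_{t<N}\mathbb E\int\sum_j\frac{\|X_{t,j}\|^2}{\beta_j}\,p_t.\tag{9}$$
At $t=0$ only stratum $0$ occurs, and it contributes at most $3/(\beta B)$ to the right side.

For $t\ge1$, write $X_{t,j}=\beta_jg_{t,j}+(1-\beta_j)(g_{t,j}-\omega_tg_{t-1,j})$, where
$$\begin{aligned}g_{t,j}-\omega_tg_{t-1,j}={}&\chi_{t,j}(r_t-r_{t-1})\psi_t+(\chi_{t,j}-\chi_{t-1,j})r_{t-1}\psi_t\\&+\chi_{t-1,j}r_{t-1}(\psi_t-\omega_t\psi_{t-1}).\end{aligned}$$
Lemma 1 gives
$$\|X_{t,j}\|\le\chi_{t,j}\beta_j+\chi_{t,j}(1-\beta_j)|r_t-r_{t-1}|+3\Delta_t.$$
If $\chi_{t,j}>0$, then $\rho_t/e<e^j<e\rho_t$. In that case $\beta_j\le e\beta\rho_t$ and $(1-\beta_j)^2/\beta_j\le e/(\beta\rho_t)$, the latter being trivial when $\beta_j=1$. Using also $\beta_j\ge\beta$, $\sum_j\chi_{t,j}^2\le1$ and the bound of three nonzero terms, we get
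$$\sum_j\frac{\|X_{t,j}\|^2}{\beta_j}\le3e\beta\rho_t+\frac{3e|r_t-r_{t-1}|^2}{\beta\rho_t}+\frac{81\Delta_t^2}{\beta}.$$
By the definition of $\rho_t$ and Assumption 2,
$$\int\rho_tp_t\le1+\|w_t\|_{p_0}^2/\bar W\le2,\qquad p_t/\rho_t\le\bar Wp_0.$$
Time $t$ thus contributes at most
$$\frac{18e\beta}{B}+\frac{9e\bar W\,\mathbb E\|r_t-r_{t-1}\|_{p_0}^2+243\,\mathbb E\Delta_t^2}{\beta B}$$
to (9). Since $18e<50$ and $\beta B\ge5000$, the lemma follows. ∎

### B. Proof of Lemma 3

Drop the subscript $S$, and put
$$\bar D_t=\int(R-\hat R_t)\psi_tp_t,\qquad f_t=y_tw_t\langle\xi_t,\psi_t\rangle.$$
Let $\mathbb E_\xi$ denote expectation over $\xi_t$, conditional on the past and on batch $t$. Under this conditioning, $D_t$ and $\bar D_t$ are fixed.

The rounding bound in (8) implies $y_t^2\le2\langle\xi_t,D_t\rangle^2+\delta^2/2$. By (5), $\|\psi_t\|\le1$ and Assumption 2,
$$\mathbb E_\xi\|f_t\|_{p_0}^2\le\bar W\big(6\|D_t\|^2+\delta^2/2\big).\tag{10}$$
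No factor $d$ appears here, because $\xi_t$ enters only through inner products.

Next, $\int(R-\hat R_t)f_tp_0=y_t\langle\xi_t,\bar D_t\rangle$. The rounding bound and (5) give
$$2\,\mathbb E_\xi\big[y_t\langle\xi_t,\bar D_t\rangle\big]\ge2\langle D_t,\bar D_t\rangle-\delta\|\bar D_t\|\ge\|D_t\|^2-\|D_t-\bar D_t\|^2-\frac{\delta^2}4.\tag{11}$$
Clipping does not increase the pointwise distance to $R$. Expanding $\|\hat R_t+\eta f_t-R\|_{p_0}^2$ and using (10), (11) and $\eta\bar W=1/12$, we obtain
$$\mathbb E_\xi\|\hat R_{t+1}-R\|_{p_0}^2\le\|\hat R_t-R\|_{p_0}^2-\eta\Big(\frac12\|D_t\|^2-\|D_t-\bar D_t\|^2-\frac7{24}\delta^2\Big).$$
The initial squared distance is at most one. Telescoping gives
$$Q_N\le24\bar W+2\sum_{t<N}\mathbb E\|D_t-\bar D_t\|^2+\delta^2N.\tag{12}$$

Since $|\hat R_t|\le1$, we also have $|\hat R_{t+1}-\hat R_t|\le\eta|f_t|$. By (10),
$$\bar W\sum_{t<N}\mathbb E\|\hat R_{t+1}-\hat R_t\|_{p_0}^2\le\frac{Q_N+\delta^2N}{24}.$$
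Now $D_t-\bar D_t=(u_t[R]-m_t[R])-(u_t[\hat R]-m_t[\hat R])$. The model $\hat R_t$ is determined before batch $t$, so Lemma 2 applies to both differences. Substituting in (12) gives
$$Q_N\le24\bar W+8C_N+\frac{Q_N+\delta^2N}{120}+\delta^2N.$$
Rearranging proves the lemma. ∎

## Appendix C. Proof of Theorem 2

The symbols introduced in this appendix are local to it. In both constructions, $H=1$ and only one agent has more than one action. Rewards are distributed among the agents as in Lemma 4.

### A. Proof of Part 1

Let $d=m=\lfloor1/(2048\epsilon)\rfloor$. The state $k$ is uniform on $\{1,\dots,m\}$, and
$$\pi_\theta(a|k)=\tfrac14\big(1+\tfrac12\cos(\theta_k-a\pi/2)\big),\qquad a\in\{0,1,2,3\}.$$
The first two derivatives of $\ln(2+\cos x)$ are at most one in absolute value, so Assumption 1 holds with $G=F=1$. Every likelihood ratio is at most $3$ and has mean one, so its variance is at most $2$.

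For $u\in\{0,1\}^m$, let $R^u(k,a)=\mathbf 1\{a=u_k\}$. Then
$$\|\nabla J(\theta)\|^2=\frac1{256m^2}\sum_k\sin^2(\theta_k-u_k\pi/2).$$
For fixed $\theta$ and uniform $u$, the summands are independent, lie in $[0,1]$ and have mean $1/2$. Let $\mathcal O_u=\{\theta:\|\nabla J(\theta)\|^2\le2\epsilon\}$. Membership in $\mathcal O_u$ forces the sum to be at most $m/4$. By Hoeffding's inequality, this has probability at most $e^{-m/8}$.

By Markov's inequality, an $\epsilon$-stationary output lies in $\mathcal O_u$ with probability at least $1/2$. Lemma 4 with $b=m/8$ completes the proof. ∎

### B. Proof of Part 2

We build a chain of $K$ stages, in the spirit of [24], in which each stage hides $\Omega(m)$ bits. We then realize it as an expected reward, using random signs as in public-coin equality testing [25]. Throughout, $K\ge K_0$ for a large absolute constant $K_0$, and $\ell=\sqrt m/K\ge\ln K$.

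**Step 1: One stage.** Let $\mathcal C$ be a maximal subset of $\{\pm m^{-1/2}\}^m$ with pairwise inner products at most $1/2$. Distinct codewords are at distance at least one. By Hoeffding's inequality, each codeword excludes at most a fraction $e^{-m/8}$ of the cube, so $|\mathcal C|\ge e^{m/8}$.

Fix a smooth function $\phi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\phi'>0$ on $(0,1)$. Choose $M$ with $M\phi(1/2)\ge2+9\max\phi'$. For $z=(x,y)\in\mathbb R^m\times\mathbb R$, $c\in\mathcal C$ and $r=\|x-c\|$, define
$$\begin{aligned}
\kappa(z)&=\phi(2-\|x\|^2)\,\phi(y+1)\,\phi(4-y),\\
\tilde\kappa(z)&=\phi(5-\|x\|^2)\,\phi(y+2)\,\phi(5-y),\\
A_c(z)&=M(y+2)\,\phi(1-4r^2),\\
g_c(z)&=\phi(2-16r^2)\,\phi(y-2),\\
h_0(z)&=(1-\phi(y))(8-\|x\|^2)+5-y,\\
h_c(z)&=h_0(z)+A_c(z)+2(1-\phi(y))\,\ell^{-1}\textstyle\sum_kc_k\sin(\ell x_k).
\end{aligned}$$
Let $\mathcal Q=\{\|x\|\le2,\ -1\le y\le4\}$. Then $\kappa=0$ outside $\mathcal Q$, while $\tilde\kappa=1$ and $\nabla\tilde\kappa=0$ on $\mathcal Q$.

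*Claim.* We have $h_c\ge0$ on $\mathcal Q$. Moreover, there is an absolute constant $c_1>0$ such that every $z\in\mathcal Q$ with $g_c(z)<1$ has a unit direction $v$ satisfying
$$\partial_vh_c\ge c_1,\qquad \partial_vg_c\ge0,\qquad \partial_v\kappa\ge0.\tag{13}$$

To prove this, replace $\ell^{-1}\sin(\ell x_k)$ by $x_k$ in $h_c$. The resulting function is
$$h_c^*=(1-\phi(y))(9-r^2)+5-y+A_c,$$
which is at least $1$ on $\mathcal Q$. The error $\sum_kc_k(\ell^{-1}\sin(\ell x_k)-x_k)$ vanishes at $x=0$, and its gradient has norm at most $\ell\|x\|/\sqrt m=\|x\|/K$. Hence $h_c-h_c^*$ and its gradient are $O(1/K)$ on $\mathcal Q$. For large $K_0$, it suffices to prove (13) for $h_c^*$. There are three cases.

- *$r\le1/4$.* Here $g_c<1$ forces $y<3$. Let $v$ increase $y$. Neither $g_c$ nor $\kappa$ decreases, and $\partial_vh_c^*\ge-9\max\phi'-1+M\phi(3/4)\ge1$.

- *$r>1/4$, and either $y\le0$ or $M\phi(1-4r^2)\ge1/2$.* Let $v=((c-x)/r,0)$. Neither $g_c$ nor any term of $h_c^*$ decreases. The function $\kappa$ varies with $x$ only where $\|x\|>1$, and there $\langle x,c-x\rangle<0$, so $\partial_v\kappa\ge0$. If $y\le0$, then $\partial_vh_c^*\ge2r>1/2$. Otherwise $1-4r^2$ lies in the fixed compact interval $[\phi^{-1}(1/(2M)),3/4]\subset(0,1)$. Then $\partial_vh_c^*\ge2M\phi'(1-4r^2)$, which is bounded below by a positive absolute constant.

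- *$r>1/4$, $y>0$ and $M\phi(1-4r^2)<1/2$.* Then $r^2>1/8$, so $g_c(x,\cdot)\equiv0$. Let $v$ decrease $y$. We have $\partial_v\kappa\ge0$ and $\partial_vh_c^*\ge1-M\phi(1-4r^2)>1/2$.

**Step 2: The chain.** Write $\theta=\ell(z_1,\dots,z_K)$ with $z_t=(x_t,y_t)$, and take $\theta_0=0$. For a word $\mathbf c\in\mathcal C^{t}$, let $P_{\mathbf c}=\prod_{j\le t}g_{\mathbf c_j}(z_j)$. The empty product is one. For $u\in\mathcal C^K$, define
$$\Phi_u=\prod_{t=1}^K\kappa(z_t)+\frac\mu K\sum_{t=1}^KP_{u_{<t}}\,\tilde\kappa(z_t)\,h_{u_t}(z_t),$$
where the absolute constant $\mu>0$ is small enough that $|\mu\tilde\kappa h_c|\le1/8$. Then
$$\Phi_u(0)\ge1,\qquad \Phi_u\le\tfrac98,\qquad \Phi_u\le\tfrac18\ \text{ if some }z_t\notin\mathcal Q.\tag{14}$$

The sets $\mathcal O_u=\{\theta:g_{u_t}(z_t)=1\text{ for all }t\}$ are pairwise disjoint. Suppose that every $z_t$ lies in $\mathcal Q$ and $\theta\notin\mathcal O_u$. Take the first $t$ with $g_{u_t}(z_t)<1$, and move $z_t$ in the direction given by (13). Every term of $\Phi_u$ has a nonnegative derivative in this direction. The $t$-th summand has $P_{u_{<t}}=1$, so
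$$\|\nabla_\theta\Phi_u\|\ge\frac{\mu c_1}{K\ell}=\frac{\mu c_1}{\sqrt m}.\tag{15}$$

**Step 3: The MDP.** The state consists of a uniform index $k\in\{1,\dots,m\}$ and independent uniform signs $\zeta_{\mathbf c}$, one for each word of length $0,\dots,K$. An action is a pair $(\iota,\sigma)$, where $\iota$ is a label and $\sigma=\pm1$. Its probability is $q_\iota(1+\sigma f_\iota)/2$, and its reward is $R^u=\sigma\varrho_\iota$. To specify these quantities, put
$$\Sigma_t=\sum_{\mathbf c\in\mathcal C^{t-1}}\zeta_{\mathbf c}P_{\mathbf c},\qquad \lambda_t=(1-\phi(y_t-1))\prod_{j<t}\phi(y_j-1).$$
The labels are as follows, with $t=1,\dots,K$.

| $\iota$ | $q_\iota$ | $f_\iota$ | $\varrho_\iota$ |
|---|---|---|---|
| $0$ | $1/5$ | $\frac12\prod_t\kappa(z_t)$ | $1$ |
| $(1,t)$ | $1/(5K)$ | $\frac\mu2\tilde\kappa(z_t)h_0(z_t)\Sigma_t$ | $\zeta_{u_{<t}}$ |
| $(2,t)$ | $1/(5K)$ | $\frac\mu2\tilde\kappa(z_t)\sum_{\mathbf c\in\mathcal C^t}\zeta_{\mathbf c}P_{\mathbf c_{<t}}A_{\mathbf c_t}(z_t)$ | $\zeta_{u_{\le t}}$ |
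| $(3,t)$ | $K^{\lambda_t-1}/10$ | $2\mu\tilde\kappa(z_t)(1-\phi(y_t))\sin(\ell x_{t,k})\Sigma_t$ | $\sqrt m\,u_{t,k}\,\zeta_{u_{<t}}$ |
| $*$ | $2/5-\sum_tq_{(3,t)}$ | $0$ | $0$ |

The policy does not depend on $u$, and $|R^u|\le1$. Telescoping gives $\sum_t\lambda_t\le1$, and convexity gives $K^{\lambda_t-1}\le1/K+\lambda_t$. Hence $q_*\in[1/5,2/5]$, and the $q_\iota$ form a probability distribution.

The expected reward is $\sum_\iota q_\iota\mathbb E[f_\iota\varrho_\iota]$. Averaging over the signs removes every word except the relevant prefix of $u$. If $f_{(3,t)}\ne0$, then $y_t<1$ and $y_j>2$ for all $j<t$, so $q_{(3,t)}=1/10$. Using $\sqrt m=K\ell$, we see that the labels $(1,t)$, $(2,t)$ and $(3,t)$ contribute the three terms of $h_{u_t}$, each multiplied by $\mu P_{u_{<t}}\tilde\kappa(z_t)/(10K)$. The expected reward is therefore $\Phi_u/10$, and $J=\Phi_u/20$.

**Step 4: The assumptions.** The functions $\kappa$, $\tilde\kappa$, $g_c$, $\tilde\kappa h_0$ and $\tilde\kappa A_c$ are tame by the chain rule. By Lemma 5, so are $P_{\mathbf c}$, $\lambda_t$ and $\prod_t\kappa(z_t)$.

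In a sum over words, the term for $\mathbf c$ vanishes with its derivatives unless $\|x_j-\mathbf c_j\|<1/2$ for every letter. At most one word has this property at any point, so these sums are tame as well. The factor $\sin(\ell x_{t,k})$ is the sine of a coordinate of $\theta$.

Since $\ell\ge\ln K\ge1$, every $f_\iota$ is tame as a function of $\theta$, and the first two derivatives of $\ln q_{(3,t)}$ are bounded by absolute constants. The same holds for $\ln q_*$. Indeed, $q_*\ge1/5$, and the first two derivatives of $q_{(3,t)}$ are $O(q_{(3,t)})$, so their sums over $t$ are bounded.

Decrease $\mu$ so that $|f_\iota|\le1/2$. Assumption 1 then holds with absolute constants, and rescaling $\theta$ by an absolute factor gives $G=F=1$. Every likelihood ratio is at most $3K$, so its variance is at most $3K$. After the rescaling, (15) gives $\|\nabla J\|^2\ge c_2/m$ for an absolute constant $c_2>0$.

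**Step 5: Counting.** Set
$$m=\lfloor c_2/(4\epsilon)\rfloor,\qquad K=\big\lfloor\min\{W/3,\ \sqrt m/\ln m\}\big\rfloor.$$
Then $3K\le W$ and $\ell\ge\ln K$. If $K<K_0$ and $\epsilon_0$ is small, then $W$ is bounded by an absolute constant and Part 1 suffices.

Otherwise, the guarantee on the return gives $\mathbb E\Phi_u(\hat\theta_i)\ge4/5$. By (14), some block of the output lies outside $\mathcal Q$ with probability at most $9/8-4/5=13/40$. By (15) and Markov's inequality, the probability that all blocks lie in $\mathcal Q$ while $\hat\theta_i\notin\mathcal O_u$ is at most $1/4$. Thus $\hat\theta_i\in\mathcal O_u$ with probability greater than $1/4$.

The sets $\mathcal O_u$ are disjoint, and there are at least $e^{Km/8}$ of them. Lemma 4 with $b=Km/8$ gives $\Omega(nKm)$ bits, which is the stated bound. ∎
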